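\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\res}{res}

\title{\Large Simultaneous Play versus Taking Turns: Near-Optimal Dimension-Free Round Complexity for Nonconvex Nonsmooth Potential Games under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium conditions concern unilateral deviations, whereas synchronous gradient schemes let all players deviate at once. We determine, up to logarithmic factors, how much simultaneous play can help when the coupling between players is nonsmooth. We consider $N$-player nonconvex Lipschitz games whose potential has initial gap $\Delta$ and is a sum of terms involving at most $d$ players each. In each round one profile is played, and every player observes an unbiased gradient with second moment at most $\sigma^2$. For unconstrained games, we show that the dimension-free number of rounds needed to make every player $(\delta,\epsilon)$-Goldstein stationary is
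\[
\widetilde\Theta\big(\min\{N,d^2\}\,\Delta\sigma^2\delta^{-1}\epsilon^{-3}\big).
\]
The upper bound is attained by a scheme that extrapolates unilateral gradients from simultaneous deviations. It extends to convex constraints under a local gap residual. The lower bound holds for all randomized schemes, in quasi-polynomial dimension, whenever $\epsilon\le c\min\{\Delta/\delta,\delta\sigma^2/\Delta\}$ for an absolute constant $c$. Hence the number of players enters only logarithmically for interactions of bounded order, while taking turns is nearly optimal as soon as $d\ge\sqrt N$.
\end{abstract}

\section{Introduction}

A Nash equilibrium is a profile from which no player gains by deviating alone. Schemes for computing equilibria in continuous-strategy games come in two forms. In asynchronous schemes, one player acts while its rivals wait. In synchronous schemes, all players act in every round, so that one realization of the uncertainty serves all of them. The second form promises to save a factor equal to the number of players. In this paper, we ask when this saving is available for the stochastic $N$-player game
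\begin{equation}\label{G}
\min_{x_i\in X_i}\ f_i(x_i,x_{-i})\triangleq\E\big[\tilde f_i(x_i,x_{-i},\xi)\big],\quad\forall i\in[N],\tag{G}
\end{equation}
where $X_i\subseteq\R^{n_i}$ is closed and convex, $X\triangleq\prod_iX_i$, and each $f_i(\bullet,x_{-i})$ is Lipschitz but possibly nonconvex and nonsmooth. We assume that \eqref{G} has a potential $P$ \cite{MS}, i.e., $f_i-P$ does not depend on $x_i$ on $X$. We say that $P$ has \emph{order at most $d$} if
\begin{equation}\label{order}
P(x)=\sum_{A\subseteq[N],\ |A|\le d}P_A(x_A),\qquad x_A\triangleq(x_j)_{j\in A},
\end{equation}
for some functions $P_A$. Every potential has order at most $N$. A low order does not mean a sparse game: already for $d=2$, each player may interact with every rival.

\subsection{Motivating Examples}

\noindent\textbf{Nash--Cournot games with nonsmooth production.} Let firm $i$ choose a plan $x_i$ with cost $c_i(x_i,\xi)$ and output $q_i(x_i,\xi)$, where $q_i$ is nonsmooth, for instance because of random capacity limits. Under the inverse demand $a(\xi)-b(\xi)\sum_jq_j$, the game has the potential
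\[
P=\E\Big[\sum_i(c_i-aq_i+bq_i^2)+b\sum_{i<j}q_iq_j\Big].
\]
The coupling is nonsmooth and of order two.

\medskip
\noindent\textbf{Shared resources and common followers.} Let a resource $e$ be used by a set $A_e$ of players, each of whom is charged $\E[c_e(x_{A_e},\xi)]$. The charge may be an overload penalty, or the recourse cost of a follower who operates the resource. The sum of these charges is a potential of order at most $\max_e|A_e|$. A follower common to all players can give order $N$.

\subsection{Related Work}

\noindent\textbf{Nonconvex nonsmooth potential games.} Potentiality has mostly been used to analyze asynchronous best-response schemes \cite{CP,LS,XS}. Our starting point is the work of Xiao \cite{Xiao}, who develops synchronous smoothed gradient schemes for computing Clarke--Nash equilibria (CNE). There the nonsmooth terms are private and the coupling is smooth. General nonsmooth coupling is left open, since player-wise smoothing can destroy the potential. Koren and Taitler \cite{KT} study the existence and certification of player-wise Goldstein equilibria for two players. They point out that stationarity under joint perturbations is a weaker requirement than stationarity under unilateral ones. Thus one cannot simply apply an optimization method to $P$.

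\medskip
\noindent\textbf{Goldstein stationarity.} Dimension-free guarantees for Goldstein stationarity \cite{Gol} begin with Zhang et al.\ \cite{Zhang}. Cutkosky et al.\ \cite{CMO} obtain the optimal stochastic complexity $\Theta(\Delta\sigma^2\delta^{-1}\epsilon^{-3})$, and Buzaglo and Kornowski \cite{BK} extend the method to constraints. Kornowski \cite{Kor} shows that exact gradients do not improve this rate for zero-respecting methods. These results settle the case $N=1$. They do not say whether the work of different players can be done in the same rounds.

\medskip
\noindent\textbf{Low-order interference.} Cortez-Rodriguez, Eichhorn, and Yu \cite{CEY1,CEY2} use low-order interactions, and polynomial extrapolation in the treatment probability, to estimate causal effects in networks. We borrow this idea, with a deviation playing the role of a treatment. On the other side, the approximate degree of the AND function \cite{NS,BCWZ} supplies the threshold $\sqrt N$ in our lower bound.

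\medskip
\begin{tcolorbox}
\textbf{Question.} Under nonsmooth coupling, when can synchronous schemes reach an approximate equilibrium in fewer rounds than taking turns, and by how much?
\end{tcolorbox}

\subsection{Main Contributions and Outline}

Let $\Delta$ bound the initial potential gap, and let $\sigma^2$ bound the second moment of each player's stochastic gradient. Throughout, we write
\[
T_1\triangleq\frac{\Delta\sigma^2}{\delta\epsilon^3},\qquad\kappa\triangleq\min\{N,d^2\}.
\]
\begin{itemize}
\item\textbf{A synchronous scheme for nonsmooth coupling.} We show that one round of play gives every player an unbiased gradient for its own \emph{unilateral} deviation, with second moment at most $(2d-1)^2\sigma^2$. The decomposition \eqref{order} need not be known. This yields a $(\delta,\epsilon)$-CNE, in the sense of Definition \ref{def}, in $\widetilde{\mathcal O}(\kappa T_1)$ rounds (Theorem \ref{upper}).

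\item\textbf{A matching lower bound.} We show that every randomized scheme needs $\widetilde\Omega(\kappa T_1)$ rounds, even if it is centralized and the players have identical costs (Theorem \ref{lower}). The bound holds for $\epsilon\le c\min\{\Delta/\delta,\delta\sigma^2/\Delta\}$ and uses strategy spaces of quasi-polynomial dimension. Its main ingredient is a bounded function that shows all players nearly the same unit gradient, in such a way that only a few players at a time can change that gradient on their own.
\end{itemize}
To our knowledge, this is the first characterization of the round complexity of nonsmooth potential games. Table \ref{tab} summarizes the results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
\textbf{setting}&\textbf{rounds}&\textbf{source}\\
\midrule
one player&$\Theta(T_1)$&\cite{CMO}\\
private nonsmooth terms, $H$-smooth coupling, $16H\delta\le\epsilon$&$\widetilde{\mathcal O}(T_1)$&Corollary \ref{smooth}\\
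nonsmooth coupling of order $d\le\sqrt N$&$\widetilde\Theta(d^2T_1)$&Theorems \ref{upper}, \ref{lower}\\
nonsmooth coupling of order $d\ge\sqrt N$&$\widetilde\Theta(NT_1)$&Theorems \ref{upper}, \ref{lower}\\
\bottomrule
\end{tabular}
\caption{Dimension-free round complexities for small $\epsilon$.}\label{tab}
\end{table}

Section \ref{prelim} introduces the model. Sections \ref{secU} and \ref{secL} prove the upper and lower bounds, and Section \ref{concl} concludes.

\medskip
\noindent\textbf{Notations.} Norms are Euclidean, $\Pi_C$ is the projection onto $C$, and $\mathbb B(x;\delta)$ is a closed ball. For a locally Lipschitz $\varphi$, the Clarke subdifferential is $\partial^C\varphi$, and $\partial^C_\delta\varphi(x)\triangleq\mathrm{conv}\bigcup_{y\in\mathbb B(x;\delta)}\partial^C\varphi(y)$ is compact and convex. Tildes hide powers of $\log(NT_1)$. Auxiliary symbols in Sections \ref{secU} and \ref{secL} are local to these sections.

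\section{Preliminaries}\label{prelim}

\subsection{Rounds and Approximate Clarke--Nash Equilibria}

In a \emph{round}, a scheme selects a profile $x\in X$ and observes $(G_i(x,\xi))_{i=1}^N$ for a fresh independent sample $\xi$. It receives no other information about the costs. The profiles and the final output may be arbitrary measurable functions of the past observations and of internal randomness.

\begin{tcolorbox}[colback=gray!20,colframe=white]
\textbf{Assumption A.}\\
(A1) (Regularity) Each $X_i$ is closed and convex with nonempty interior, and each $f_i(\bullet,x_{-i})$ is locally Lipschitz on $\R^{n_i}$.\\
(A2) (Potentiality) The game has a potential $P$ of order at most $d$, and the starting point satisfies $P(x^0)-\inf_XP\le\Delta$.\\
(A3) (Oracle) Each $G_i$ is measurable, and $\E\|G_i(x,\xi)\|^2\le\sigma^2$ on $X$. For every $x_{-i}$ and almost every $x_i\in X_i$, we have $\E[G_i(x,\xi)]=\nabla_{x_i}f_i(x)$.
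\end{tcolorbox}

It follows that $f_i(\bullet,x_{-i})$ is $\sigma$-Lipschitz on $X_i$.

\begin{definition}\label{def}
For $x\in X$, let $\varphi_i\triangleq f_i(\bullet,x_{-i})$, $C_i\triangleq X_i\cap\mathbb B(x_i;\delta)$, and
\[
\res_i(x)\triangleq\min_{g\in\partial^C_\delta\varphi_i(x_i)}\ \max_{v\in C_i}\ \frac{\ip g{x_i-v}}\delta .
\]
We call $x$ a $(\delta,\epsilon)$-CNE if $\res_i(x)\le\epsilon$ for every $i\in[N]$.
\end{definition}

If $X_i=\R^{n_i}$, then $\res_i(x)=\mathrm{dist}(0,\partial^C_\delta\varphi_i(x_i))$, and we recover the Goldstein equilibrium of \cite{KT}. Our lower bound is proved in this case. Under constraints, $\res_i$ is the normalized local Frank--Wolfe gap of \cite{BK}. It is at most the normal-cone residual used in \cite{KT} and can be smaller near the boundary.

\subsection{Two Facts on Polynomials}

\begin{lemma}[M.~Riesz \cite{Riesz}]\label{riesz}
Let $\nu\ge1$. For $k\in[2\nu]$, put $\vartheta_k\triangleq\frac{(2k-1)\pi}{2\nu}$ and $\mu_k\triangleq(2\nu\sin(\vartheta_k/2))^{-2}$. Then $\sum_k\mu_k=1$, and every trigonometric polynomial $h$ of degree at most $\nu$ satisfies $h'(0)=\nu\sum_k(-1)^{k+1}\mu_kh(\vartheta_k)$.
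\end{lemma}

\begin{lemma}[Buhrman et al.\ \cite{BCWZ}]\label{and}
For every $r\ge1$ and $\eta\in(0,1/3]$, there is a multilinear polynomial $\Upsilon$ of degree $\mathcal O(\sqrt{r\log(1/\eta)})$ such that $|\Upsilon(t)-t_1\cdots t_r|\le\eta$ on $\{0,1\}^r$.
\end{lemma}

\section{Synchronous Schemes for Games of Low Order}\label{secU}

We impose Assumption A throughout this section and suppose that $\epsilon\le\min\{\sigma,\Delta/\delta\}$.

\subsection{Unilateral Gradients from Simultaneous Deviations}

Fix a base profile $x$, and let $\varphi_i$ and $C_i$ be as in Definition \ref{def}. With $\lambda\triangleq\epsilon/(64\sigma)$ and $U_i$ uniform on $C_i$, define
\[
\hat\varphi_i(y)\triangleq(1-\lambda)^{-1}\,\E\big[\varphi_i((1-\lambda)y+\lambda U_i)\big].
\]
This function is $C^1$. For $y\in C_i$, the point $(1-\lambda)y+\lambda U_i$ has a density and lies in $C_i$. Therefore
\begin{equation}\label{hat}
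\nabla\hat\varphi_i(y)=\E\big[\nabla\varphi_i((1-\lambda)y+\lambda U_i)\big]\in\partial^C_\delta\varphi_i(x_i),\qquad
|(1-\lambda)\hat\varphi_i(y)-\varphi_i(y)|\le\frac{\delta\epsilon}{32}.
\end{equation}

Let $\nu\triangleq2d-1$ and $V\triangleq\min\{N,\nu^2\}\sigma^2$. A \emph{probe} at points $y_j\in C_j$, $j\in[N]$, is the following single round. Each player independently draws $z_j=(1-\lambda)y_j+\lambda U_j$. A random set $S$ of players plays $z_j$, and the others play $x_j$. The set $S$ and the estimates $g_i$ are chosen as follows.
\begin{itemize}
\item If $\nu^2\le N$, draw $k\in[2\nu]$ with probability $\mu_k$. Put each player in $S$ independently with probability $\sin^2\vartheta_k$, and set
\[
g_i\triangleq\frac{(-1)^{k+1}\nu}{\sin\vartheta_k}\,\mathbf 1\{i\in S\}\,G_i.
\]
\item If $\nu^2>N$, let $S$ consist of one uniformly random player, and set $g_i\triangleq N\mathbf 1\{i\in S\}G_i$. This is just taking turns.
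\end{itemize}

\begin{lemma}\label{probe}
For every $i$, a probe satisfies $\E[g_i]=\nabla\hat\varphi_i(y_i)$ and $\E\|g_i\|^2\le V$.
\end{lemma}
\begin{proof}
The case $\nu^2>N$ is immediate from (A3) and \eqref{hat}. Let $\nu^2\le N$. Given $k$, player $i$ is in $S$ with probability $\sin^2\vartheta_k$, so $\E\|g_i\|^2\le\nu^2\sigma^2$.

For the mean, condition on $z_{-i}$. For $B\subseteq[N]\setminus\{i\}$, let $\varphi_B$ be the cost of player $i$ when the rivals in $B$ play $z_j$ and the others play $x_j$. Let $B$ contain each rival independently with probability $p$, and put
\[
F(p,y)\triangleq\E_B[\varphi_B(y)-\varphi_B(x_i)],\qquad y\in C_i.
\]
By potentiality, the difference can be computed from \eqref{order}. Terms with $i\notin A$ cancel, and every other term involves at most $d-1$ rivals. Hence $F(\bullet,y)$ is a polynomial of degree at most $d-1$. Applying Lemma \ref{riesz} to $h(\vartheta)=\sin\vartheta\cdot F(\sin^2\vartheta,y)$ gives
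\[
\varphi_i(y)-\varphi_i(x_i)=F(0,y)=\nu\sum_k(-1)^{k+1}\mu_k\sin\vartheta_k\,F(\sin^2\vartheta_k,y).
\]
Only finitely many Lipschitz functions appear, so we may differentiate at almost every $y$. By (A3), the gradient of the right side is $\E[g_i\mid z_{-i},z_i=y]$ for almost every $y$. Since $z_i$ has a density and is independent of $z_{-i}$, the claim follows from \eqref{hat}.
\end{proof}

\subsection{Extrapolated Gradient-Response Scheme}

In each phase of Algorithm \ref{alg}, all players search in parallel for an improving deviation from the same base profile. Then one successful player moves. The search is a constrained form of the online-to-nonconvex conversion \cite{CMO,BK}. For a failure probability $\alpha\in(0,1)$, set
\[
T_0\triangleq\Big\lceil\frac{48^2V}{\epsilon^2}\Big\rceil,\quad
\gamma\triangleq\frac\delta{\sqrt{VT_0}},\quad
K_0\triangleq\Big\lfloor\frac{8\Delta}{\delta\epsilon}\Big\rfloor+1,\quad
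\ell\triangleq\Big\lceil\log_2\frac{2NK_0}\alpha\Big\rceil.
\]

\begin{algorithm}[h]
\caption{Extrapolated gradient-response (EGR) scheme}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: $x=x^0$.
\For{at most $K_0$ phases}
 \For{$\ell$ trials, with all players $i$ sharing the same rounds}
  \State Set $y_i^0=v_i^1=x_i$.
  \For{$t=1,\dots,T_0$}
   \State Set $y_i^t=y_i^{t-1}+(v_i^t-x_i)/T_0$.
   \State Probe at a uniform point of $[y_i^{t-1},y_i^t]$, obtain $g_i^t$, and set $v_i^{t+1}=\Pi_{C_i}[v_i^t-\gamma g_i^t]$.
  \EndFor
  \State Make $\ell$ batches of $T_0$ probes at independent uniform points of $[x_i,y_i^{T_0}]$.
  \State Let the \emph{score} of $y_i^{T_0}$ be the median of the $\ell$ batch means of $\ip{g_i}{x_i-y_i^{T_0}}$.
 \EndFor
 \State If all scores are below $\delta\epsilon/2$, stop.
 \State Otherwise, one player moves to a point whose score is at least $\delta\epsilon/2$.
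\EndFor
\State \textbf{Output}: $x$.
\end{algorithmic}
\end{algorithm}

Each $y_i^t$ is a convex combination of $x_i,v_i^1,\dots,v_i^t$, so all probes are feasible. We call $\hat\varphi_i(x_i)-\hat\varphi_i(y_i^{T_0})$ the \emph{gain} of a trial. The next lemma allows a small bias, which we use in Corollary \ref{smooth}.

\begin{lemma}\label{trial}
Suppose that every probe satisfies $\|\E[g_i]-\nabla\hat\varphi_i(y_i)\|\le\epsilon/16$ and $\E\|g_i\|^2\le V$, conditionally on the past and on the probe points. Then the following hold for each player and trial, conditionally on the past.\\
\emph{(i)} If $\res_i(x)>\epsilon$, the gain is at least $3\delta\epsilon/4$ with probability at least $1/2$.\\
\emph{(ii)} The score is within $\delta\epsilon/4$ of the gain with probability at least $1-3^{-\ell}$.
\end{lemma}
\begin{proof}
(i) By the minimax theorem, there is $v^*\in C_i$ with $\ip g{v^*-x_i}\le-\delta\epsilon$ for all $g\in\partial^C_\delta\varphi_i(x_i)$. Let $\bar g^t$ be the average of $\nabla\hat\varphi_i$ over $[y_i^{t-1},y_i^t]$. By \eqref{hat}, $\bar g^t\in\partial^C_\delta\varphi_i(x_i)$, so
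\[
-\text{gain}=\frac1{T_0}\sum_t\ip{\bar g^t}{v_i^t-x_i}\le-\delta\epsilon+\frac1{T_0}\sum_t\ip{\bar g^t}{v_i^t-v^*}.
\]
Write $\bar g^t=g_i^t+(\E_tg_i^t-g_i^t)+(\bar g^t-\E_tg_i^t)$, where $\E_t$ conditions on the history before the $t$th probe point is drawn. Nonexpansiveness of the projection gives
\[
\sum_t\ip{g_i^t}{v_i^t-v^*}\le\frac{\delta^2}{2\gamma}+\frac\gamma2\sum_t\|g_i^t\|^2,
\]
and the right side has mean at most $\delta\sqrt{VT_0}$. Since $\|v_i^t-v^*\|\le2\delta$, the second part contributes a martingale of $L^2$ norm at most $2\delta\sqrt{VT_0}$. The third part contributes at most $T_0\delta\epsilon/8$. Hence the gain is at least $7\delta\epsilon/8-Z$, where $Z\ge0$ and $\E Z\le3\delta\sqrt{V/T_0}\le\delta\epsilon/16$. Markov's inequality proves (i).

(ii) Each sample has conditional mean within $\delta\epsilon/16$ of the gain and second moment at most $\delta^2V$. By Chebyshev's inequality, a batch mean errs by more than $\delta\epsilon/16+\delta\epsilon/8$ with conditional probability at most $64V/(T_0\epsilon^2)\le1/36$. At least half of the batches do so with probability at most $2^\ell36^{-\ell/2}=3^{-\ell}$.
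\end{proof}

\begin{theorem}[Round complexity of EGR]\label{upper}
Suppose that Assumption A holds and $\epsilon\le\min\{\sigma,\Delta/\delta\}$. With probability at least $1-\alpha$, the EGR scheme outputs a $(\delta,\epsilon)$-CNE. The number of rounds is at most
\[
\mathcal O\Big(\min\{N,d^2\}\,\frac{\Delta\sigma^2}{\delta\epsilon^3}\,\log^2\frac{2N\Delta}{\alpha\delta\epsilon}\Big).
\]
\end{theorem}
\begin{proof}
The scheme uses at most $K_0\ell(\ell+1)T_0$ rounds. By Lemmas \ref{probe} and \ref{trial}, two properties hold in all phases, except with probability $NK_0(2^{-\ell}+\ell3^{-\ell})\le\alpha$. First, every score is within $\delta\epsilon/4$ of its gain. Second, every player with $\res_i(x)>\epsilon$ has a trial with gain at least $3\delta\epsilon/4$.

On this event, the stopping test is passed only at a $(\delta,\epsilon)$-CNE, and every move has gain at least $\delta\epsilon/4$. By \eqref{hat} and potentiality, a move decreases $P$ by at least $(1-\lambda)\delta\epsilon/4-\delta\epsilon/16\ge\delta\epsilon/8$. There are thus fewer than $K_0$ moves, and the stopping test is passed in some phase.
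\end{proof}

Smooth interactions do not count towards the order if they can be sampled separately, as in \cite{Xiao}.

\begin{corollary}\label{smooth}
Let $f_i=h_i+m_i$ define a potential game that satisfies \emph{(A1)} and has initial gap at most $\Delta$. Suppose that the game $(h_i)$ has a potential of order at most $d$, and that $\nabla_{x_i}m_i(\bullet,x_{-i})$ is $H$-Lipschitz. Suppose that $(h_i)$ and $(m_i)$ have separate oracles satisfying \emph{(A3)}, the latter being unbiased everywhere. If $16H\delta\le\epsilon\le\min\{\sigma,\Delta/\delta\}$, then the conclusion of Theorem \ref{upper} holds, with calls to either oracle counted as rounds.
\end{corollary}
\begin{proof}
Add to each probe of $(h_i)$ a sample of $\nabla_{x_i}m_i$ at the base profile. The sum has bias at most $H\delta$ and second moment at most $4V$. Lemma \ref{trial} and the preceding proof apply with $2\sigma$ in place of $\sigma$.
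\end{proof}

\section{Lower Bound for Simultaneous Play}\label{secL}

\begin{theorem}[Lower bound]\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $1\le d\le N$ and $\epsilon\le c\min\{\Delta/\delta,\delta\sigma^2/\Delta\}$. There is a dimension $n\le\exp(C\log^2(\kappa T_1))$ such that, for every randomized scheme using at most
\[
\frac{c\,\kappa T_1}{\log^4(\kappa T_1)}
\]
rounds, there are a game and an oracle satisfying Assumption A on which the output is a $(\delta,\epsilon)$-CNE with probability at most $1/10$. In this game, $X_i=\R^n$, $x^0=0$, and $f_1=\dots=f_N=P$ is continuously differentiable.
\end{theorem}

The hard game has $K$ stages, and in each stage one secret player can make progress. We must keep this player far from stationary without letting the gradients of all $N$ players reveal who it is. To this end, we add a \emph{mask} $D$ of small amplitude, which shows every player approximately the same unit gradient $W$. A number $\rho_i\in[0,1]$ measures how much player $i$ alone has turned $W$. If $\rho_i$ is small, the mask keeps player $i$ nonstationary, and its true descent direction can stay hidden. If $\rho_i$ is large, that direction is shown. The mask is built so that $\sum_i\rho_i$ is polylogarithmic at every profile. Each round therefore examines only a few players.

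The chain of stages, the random rotation, and the soft projection follow Carmon et al.\ \cite{CDHS}. Revealing a coordinate with small probability follows Arjevani et al.\ \cite{Arj}. Hiding a slope by a perturbation of small amplitude is familiar from \cite{Zhang,KS}. The mask and the reduction of its order are the new steps.

We first work in normalized units with $N_0$ players. Fix integers $N_0,K,m$ and $p\in(0,1]$ such that
\begin{equation}\label{par}
100\le K\le1/p,\qquad M\triangleq2^m\ge N_0K/p,
\end{equation}
and such that $m$ exceeds a sufficiently large absolute constant. Put
\[
J\triangleq40m,\qquad\Lambda\triangleq M^{50},\qquad\beta\triangleq\Lambda^{-m-2},\qquad\tau\triangleq\beta^2.
\]

\subsection{A Slowly Rotating Mask}

For $s\ge0$, define the angle
\[
\psi(s)\triangleq\frac\pi2\Big(1-\frac1J\sum_{l=1}^Je^{-2^lMs}\Big).
\]
It is increasing and concave, with $\psi(0)=0$ and $\psi<\pi/2$. Moreover,
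\begin{equation}\label{psi}
s\psi'(s)\le\frac\pi J,\qquad\psi(s)\le\frac\pi2M^{41}s,\qquad\cos\psi(s)\le\frac\pi2e^{-2Ms}.
\end{equation}
The first bound follows by summing $ue^{-u}\le2\int_{u/2}^ue^{-v}dv$ over $u=2^lMs$. The others follow from $1-e^{-u}\le u$ and $\sin u\le u$.

Consider the complete binary tree of depth $m$, with leaves $1,\dots,M$ from left to right. Give leaf $l$ the scale $b_l\triangleq\Lambda^{-1-L(l)}$, where $L(l)$ counts the left turns on the path to $l$. For $k\in[M-1]$, \emph{node $k$} is the lowest common ancestor of leaves $k$ and $k+1$, and $I_k$ is the set of leaves below it. This lists every internal node once. Leaf $k$ is the rightmost leaf of the left subtree of node $k$, so
\begin{equation}\label{scales}
b_l\le b_k/\Lambda\quad\text{for }l\in I_k,\ l<k,\qquad\text{and}\qquad\beta\le b_k/\Lambda.
\end{equation}

Player $j$ controls $a_j\in\R^M$. Set
\[
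y_{jl}\triangleq b_l\tanh\frac{a_{jl}}{b_l},\qquad
r_{jk}\triangleq\Big(\beta^2+\sum_{l\in I_k}y_{jl}^2\Big)^{1/2},\qquad
R_k\triangleq\sum_{j=1}^{N_0}r_{jk},\qquad
\theta_k\triangleq\psi\Big(\frac{R_k}{b_k}\Big).
\]
Label the left and right edges below node $k$ by $\cos\theta_k$ and $\sin\theta_k$. Let $W_l$ be the product of the labels from the root to leaf $l$, and let $A_k$ be the product from the root to node $k$. Then $W=W(a)$ is a nonnegative unit vector, and $\sum A_k^2=1$ over the nodes of any one depth. The vector $\partial W/\partial\theta_k$ is supported on $I_k$ and has norm $A_k$.

Let $W^{(i)}$ and $\theta^{(i)}$ be the same quantities computed with $a_i$ replaced by $0$. In particular, $W^{(i)}$ does not depend on $a_i$. Define
\[
D(a)\triangleq\Big\langle W,\sum_jy_j\Big\rangle,\qquad\rho_i(a)\triangleq1-\ip W{W^{(i)}}\in[0,1].
\]

\begin{lemma}\label{mask}
The following hold for all players $i$ and $j$.\\
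\emph{(i)} $|D|\le1$, $\|\nabla_{a_i}D\|\le1.1$, $|\ip{a_i}{\nabla_{a_i}D}|\le1/2$, and $\|\nabla_{a_j}\rho_i\|\le1/\beta$.\\
\emph{(ii)} $\sum_i\rho_i\le2m^2$.\\
\emph{(iii)} If all players' coordinates beyond $k\ge0$ vanish, then $|\partial D/\partial a_{jl}|\le M^{-7}$ and $\partial\rho_i/\partial a_{jl}=0$ for $l\ge k+2$.\\
\emph{(iv)} If the last two coordinates of every rival of $i$ are at most $\beta$ in absolute value, then $\ip{W^{(i)}}{\nabla_{a_i}D}\ge0.9-\rho_i$ for every $a_i$.
\end{lemma}
\begin{proof}
(i) By \eqref{psi}, the vector $\nabla_{y_i}\theta_k$ has norm at most $\pi/(JR_k)$, and it is supported on $I_k$. The chain rule gives
\begin{equation}\label{gradD}
\frac{\partial D}{\partial a_{il}}=\Big(1-\frac{y_{il}^2}{b_l^2}\Big)(W_l+F_{il}),\qquad
F_i\triangleq\sum_k\Big\langle\frac{\partial W}{\partial\theta_k},\sum_jy_j\Big\rangle\nabla_{y_i}\theta_k.
\end{equation}
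The $k$th inner product is at most $A_kR_k$ in absolute value, so the $k$th term of $F_i$ has norm at most $\pi A_k/J$. Terms of the same depth have disjoint supports. Hence $\|F_i\|\le m\pi/J<0.08$, which gives the gradient bound.

Next, $|D|\le N_0\sqrt M/\Lambda\le1$. Since $|t|\sech^2t\le1$, we also have $|\ip{a_i}{\nabla_{a_i}D}|\le1.1\sum_lb_l\le1/2$. Finally, the nodes of one depth contribute a block-diagonal matrix of norm at most $\pi/(J\beta)$ to the Jacobian of $W$ in $y_j$. The same holds for $W^{(i)}$. Thus $\|\nabla_{a_j}\rho_i\|\le2m\pi/(J\beta)\le1/\beta$.

(ii) Replacing $a_i$ by $0$ decreases $R_k$ by an amount between $0$ and $r_{ik}$. Since $\psi$ is increasing and concave with $\psi(0)=0$,
\[
0\le\theta_k-\theta_k^{(i)}\le\theta_k\frac{r_{ik}}{R_k},\qquad\text{and so}\qquad\sum_i(\theta_k-\theta_k^{(i)})^2\le\frac{\pi^2}4.
\]
Pass from $\theta$ to $\theta^{(i)}$ one depth at a time, starting from the bottom. When a depth is changed, the angles above it still have their original values. The squared change of $W$ is therefore at most $\sum A_k^2(\theta_k-\theta_k^{(i)})^2$, summed over that depth. By the Cauchy--Schwarz inequality,
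\[
\sum_i\rho_i=\frac12\sum_i\|W-W^{(i)}\|^2\le\frac m2\sum_kA_k^2\sum_i(\theta_k-\theta_k^{(i)})^2\le\frac{\pi^2m^2}8.
\]

(iii) We first show that, for $k\in[M-1]$,
\begin{equation}\label{leak}
|a_{jl}|\le\beta\ \text{ for all $j$ and all }l\ge k\quad\Longrightarrow\quad W_{k+1}\le M^{-7}.
\end{equation}
Indeed, \eqref{scales} then gives $|y_{jl}|\le b_k/\Lambda$ for all $l\in I_k$, so $R_k/b_k\le N_0\sqrt{M+1}/\Lambda$. Leaf $k+1$ is in the right subtree of node $k$. Hence $W_{k+1}\le\sin\theta_k\le M^{-7}$ by \eqref{psi}.

If $a_{jl}=0$, all angles have zero derivative in $a_{jl}$. Thus $\partial\rho_i/\partial a_{jl}=0$ and $\partial D/\partial a_{jl}=W_l$. Applying \eqref{leak} with index $l-1$ proves (iii).

(iv) For $l<M$, put $s=R_l/b_l\ge|y_{il}|/b_l$. Leaf $l$ is in the left subtree of node $l$, so \eqref{psi} yields
\[
W_l\,y_{il}^2/b_l^2\le s^2\cos\psi(s)\le M^{-2}.
\]
For the last leaf, \eqref{leak} gives $W^{(i)}_M\le M^{-7}$. It follows from \eqref{gradD} that
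\[
\ip{W^{(i)}}{\nabla_{a_i}D}\ge\ip{W^{(i)}}W-M^{-1}-M^{-7}-0.08\ge0.9-\rho_i.\qedhere
\]
\end{proof}

\subsection{A Chain of Secret Players}

Player $j$ now controls $w_j=(a_j,z_j)\in\R^M\times\R^K$, and $\nabla_j$ denotes the gradient in $w_j$. Fix secret players $i_1,\dots,i_K\in[N_0]$, and put $\zeta_s\triangleq z_{i_s,s}$ and $\zeta_0\triangleq2$. Let $\Psi$ be a fixed smooth function with $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $0\le\Psi'\le4$. Define
\begin{align*}
h_s&\triangleq\tanh\zeta_s-\tau\,(1-\rho_{i_s}(a))\tanh(\zeta_s/\tau),\\
Q(w)&\triangleq D(a)+\sum_{s=1}^K\big[\Psi(\zeta_{s-1})(1+h_s)-\Psi(-\zeta_{s-1})(1-h_s)\big].
\end{align*}
Since $h_s$ is a difference of two numbers in $[-1,1]$ of the same sign, $|h_s|\le1$. With $\gamma_s\triangleq\Psi(|\zeta_{s-1}|)$, we have
\begin{equation}\label{dz}
\frac{\partial Q}{\partial\zeta_s}=\gamma_s\Big[\sech^2\zeta_s-(1-\rho_{i_s})\sech^2\frac{\zeta_s}\tau\Big]+\Psi'(\zeta_s)(1+h_{s+1})+\Psi'(-\zeta_s)(1-h_{s+1}),
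\end{equation}
where the last two terms are absent for $s=K$. The bracket lies between $\rho_{i_s}\sech^2\zeta_s$ and $\sech^2\zeta_s$. The sum of the last two terms lies in $[0,8]$ and vanishes unless $1/2\le|\zeta_s|\le1$. In particular,
\begin{equation}\label{slope}
\frac{\partial Q}{\partial\zeta_s}\ge\gamma_s\rho_{i_s}\sech^2\zeta_s,\qquad\text{with equality if }\zeta_s=0.
\end{equation}
Lemma \ref{mask}(i) gives $\|\nabla_{a_j}(Q-D)\|\le K\tau/\beta\le M\beta$. Together with \eqref{dz}, it follows that
\begin{equation}\label{bounds}
|Q|\le2K+1,\qquad\|\nabla_jQ\|\le11\sqrt K,\qquad|\ip{w_j}{\nabla_jQ}|\le10K\ \text{ if }\|w_j\|\le M^2.
\end{equation}

The function $Q$ is obtained by composing a fixed number of maps, namely $a\mapsto y\mapsto r\mapsto(\theta,\theta^{(i)})\mapsto(W,W^{(i)})$ and the formulas above. Their dimensions, and their first and second partial derivatives on the relevant ranges, are bounded by fixed powers of $1/\beta$. Hence $\nabla Q$ is Lipschitz with constant $\beta^{-C_0}$, for an absolute constant $C_0\ge1$. We set
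\[
\omega\triangleq\beta^{C_0}M^{-9}=\exp(-\mathcal O(m^2)).
\]

\subsection{Reduction of the Order}

The function $Q$ couples all $N_0$ players. It does so only through products of the form $e^{-tR_k}=\prod_je^{-tr_{jk}}$, and this allows us to lower its order.

\begin{lemma}\label{reduce}
There are an absolute constant $C_1\ge1$ and a $C^1$ function $\widetilde Q$ of order at most $\min\{N_0,C_1m\sqrt{N_0}\}$ such that $|\widetilde Q-Q|\le1$ and $\|\nabla_j\widetilde Q-\nabla_jQ\|\le M^{-6}$ everywhere, for all $j$.
\end{lemma}
\begin{proof}
Consider countable representations $F(w)=\sum_\alpha c_\alpha\prod_j\phi_{\alpha j}(w_j)$, in which each $\phi_{\alpha j}$ is $C^1$, is $L_\alpha$-Lipschitz, and takes values in $[0,1]$. Let $\|F\|_*$ be the infimum of $\sum_\alpha|c_\alpha|(1+\tau L_\alpha)$ over such representations. This quantity is countably subadditive. It is also submultiplicative, since Lipschitz constants add under products of $[0,1]$-valued functions.

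A $C^1$ function $\phi$ of one player with $|\phi|\le1$ and Lipschitz constant at most $1/\tau$ has $\|\phi\|_*\le4$, as we see by writing $\phi=2\cdot\frac{1+\phi}2-1$. This covers $y_{jl}$, $\Psi(\pm\zeta_s)$, $\tanh\zeta_s$, and $\tanh(\zeta_s/\tau)$.

For $l\le J$, the factor $\exp(-2^lMr_{jk}/b_k)$ has Lipschitz constant at most $M^{41}/b_k\le1/\tau$. Hence $\|\theta_k\|_*\le3\pi/2<5$, and the power series give $\|\cos\theta_k\|_*,\|\sin\theta_k\|_*\le e^5$. It follows that $\|W_l\|_*\le e^{5m}\le M^8$, and likewise for $W_l^{(i)}$. Therefore $\|D\|_*\le4M^{10}$, $\|1-\rho_i\|_*\le M^{17}$, and $\|Q\|_*<M^{19}$.

Fix a representation of $Q$ of weight at most $M^{19}$. Take $\Upsilon$ from Lemma \ref{and} with $r=N_0$ and $\eta=\tau M^{-26}$. Since $\log(1/\eta)=\mathcal O(m^2)$, its degree is $\mathcal O(m\sqrt{N_0})$. The difference $\Upsilon(t)-\prod_jt_j$ is multilinear. On $[0,1]^{N_0}$ it is thus bounded by $\eta$, and its partial derivatives are bounded by $2\eta$. Define
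\[
\widetilde Q(w)\triangleq\sum_\alpha c_\alpha\Upsilon\big(\phi_{\alpha1}(w_1),\dots,\phi_{\alpha N_0}(w_{N_0})\big).
\]
For each monomial of $\Upsilon$, the series and its gradient converge absolutely and uniformly. So $\widetilde Q$ is $C^1$ and has order at most $\deg\Upsilon$. The error is at most $\eta M^{19}$ in value, and at most $2\eta M^{19}/\tau\le M^{-6}$ in each $\nabla_j$.
\end{proof}

\subsection{The Hard Game and Its Oracle}

Let $n\triangleq2M+\lceil2M^8/\omega^2\rceil$, and let $U\in\R^{n\times(M+K)}$ have orthonormal columns $u_1,\dots,u_M$, $v_1,\dots,v_K$. For $y\in\R^n$, put
\[
q(y)\triangleq\frac y{\sqrt{M^4+\|y\|^2}},\qquad\chi(y)\triangleq M^2q(y).
\]
Then $\|q\|<1$, and the Jacobian $\chi'=\sqrt{1-\|q\|^2}\,(I-qq^\top)$ has norm at most one. For $x\in(\R^n)^{N_0}$, let $w_j\triangleq U^\top\chi(x_j)$. All players have the cost
\[
P(x)\triangleq-\widetilde Q(w)+\sum_j\sqrt{M^4+\|x_j\|^2}.
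\]
This function has order at most $\min\{N_0,C_1m\sqrt{N_0}\}$, and
\begin{equation}\label{P}
P(0)-\inf P\le8K,\qquad\nabla_{x_j}P=q(x_j)-\chi'(x_j)U\nabla_j\widetilde Q(w).
\end{equation}
Let $e_s\in\R^{M+K}$ be the unit vector of the $s$th $z$-coordinate, so that $Ue_s=v_s$.

\begin{lemma}\label{noeq}
Suppose that, at $x$, we have $|\zeta_K|\le3/2$ and $|a_{jl}|\le\beta$ for all $j$ and $l\in\{M-1,M\}$. Then some player $i$ has $\mathrm{dist}\big(0,\partial^C_{1/2}[P(\bullet,x_{-i})](x_i)\big)\ge1/630$.
\end{lemma}
\begin{proof}
Let $s\ge1$ be the first index with $|\zeta_s|\le3/2$, and let $i=i_s$. Put $e\triangleq((W^{(i)},0)+15e_s)/16$. This vector has norm at most one and does not change when player $i$ deviates.

Evaluate all quantities at $(y,x_{-i})$, where $y\in\mathbb B(x_i;1/2)$. Since $\chi$ is nonexpansive, $|\zeta_{s-1}|\ge1$ and $|\zeta_s|\le2$. Thus \eqref{slope} gives $\partial Q/\partial\zeta_s\ge0.07\rho_i$. By Lemma \ref{mask}(iv),
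\begin{equation}\label{key}
\ip e{\nabla_iQ}\ge\frac{(0.9-\rho_i-M\beta)+1.05\rho_i}{16}\ge\frac1{20}.
\end{equation}

It remains to account for the soft projection. Write $q=q(y)$. By \eqref{bounds}, $|\ip q{U\nabla_iQ}|=|\ip{w_i}{\nabla_iQ}|/M^2\le10/M$. Lemma \ref{reduce} and \eqref{P} then give
\[
\nabla_{x_i}P=q-\sqrt{1-\|q\|^2}\,U\nabla_iQ+\mathcal O(1/M).
\]
Using \eqref{key} and the same bound on $\ip q{U\nabla_iQ}$, we obtain
\[
\ip{\nabla_{x_i}P}{Ue-20q}\le-\frac{1-\|q\|^2}{20}+\|q\|-20\|q\|^2+\mathcal O(1/M)\le-\frac1{20}+\frac1{76}+\mathcal O(1/M).
\]
Since $\|q-q(x_i)\|\le M^{-2}$ and $\|\nabla_{x_i}P\|=\mathcal O(\sqrt M)$, replacing $q$ by $q(x_i)$ on the left costs $\mathcal O(1/M)$. Hence the fixed vector $Ue-20q(x_i)$, of norm at most $21$, has inner product at most $-1/30$ with every gradient on the ball. The same is true of their convex combinations.
\end{proof}

We now define the oracle. Given $x$, let $k^*$ be the largest $l$ with $\max_j|a_{jl}|>\omega$. Let $s^*$ be the largest $s$ with $\max_j|z_{js}|>\omega$. Either index is $0$ if there is no such coordinate. Obtain $\bar w$ from $w$ by setting to zero all $a$-coordinates beyond $k^*$ and all $z$-coordinates beyond $s^*$. Obtain $g_j$ from $\nabla_jQ(\bar w)$ by setting to zero the $a$-coordinates beyond $k^*+1$ and the $z$-coordinates beyond $s^*$.

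On the subspace where the $z$-coordinates beyond $s^*$ vanish, $\zeta_s=h_s=0$ for $s>s^*$. Hence $g_j$ depends only on $\bar w$ and $i_1,\dots,i_{s^*}$. By Lemma \ref{mask}(iii), each omitted $a$-coordinate of the gradient is at most $M^{-7}$ in absolute value. By \eqref{slope}, the only omitted $z$-coordinate that can be nonzero is that of $\zeta_{s^*+1}$. Since $\|w-\bar w\|\le2M\omega$, the choice of $\omega$ and Lemma \ref{reduce} give
\[
\nabla_j\widetilde Q(w)=g_j+\mathbf 1\{j=i_{s^*+1}\}\,\bar\gamma\bar\rho_j\,e_{s^*+1}+E_j,\qquad\|E_j\|\le1/M.
\]
Here $\bar\gamma$ and $\bar\rho_j$ are $\gamma_{s^*+1}$ and $\rho_j$ evaluated at $\bar w$, and the middle term is absent if $s^*=K$. For $\xi=(\xi_1,\xi_2)$ uniform on $[0,1]^2$, the oracle returns
\begin{equation}\label{oracle}
G_j\triangleq q(x_j)-\chi'(x_j)U\Big[g_j+\mathbf 1\{j=i_{s^*+1},\ \xi_1<p\bar\rho_j\}\frac{\bar\gamma}p\,e_{s^*+1}+\mathbf 1\{\xi_2<M^{-2}\}M^2E_j\Big].
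\end{equation}
It is unbiased at every $x$. By \eqref{par} and \eqref{bounds},
\begin{equation}\label{moment}
(\E\|G_j\|^2)^{1/2}\le1+11\sqrt K+p^{-1/2}+1\le14p^{-1/2}.
\end{equation}

\begin{lemma}\label{slow}
Let $U$ and $i_1,\dots,i_K$ be independent and uniformly distributed. If a scheme uses $T\le N_0K/(16pm^2)$ rounds, then its output satisfies the hypothesis of Lemma \ref{noeq} with probability at least $9/10$.
\end{lemma}
\begin{proof}
Condition on the scheme's internal randomness. Regard its output as the profile $x^{T+1}$, and repeat this profile in all later rounds. Note that $T\le M-2$ by \eqref{par}.

\emph{An ideal run.} We define a second run of the scheme, with a counter $S_t$ starting at $S_0=0$. In round $t$, first set to zero the $a$-coordinates of $w$ beyond $t-1$ and the $z$-coordinates beyond $S_{t-1}$. Then compute $k^*$, $s^*$, and $\bar w$ from this truncated vector, and answer by \eqref{oracle} without the term $E_j$. A \emph{discovery} occurs if $s^*=S_{t-1}<K$ and $\xi_1<p\bar\rho_{i_{s^*+1}}$. In that case $S_t=S_{t-1}+1$, and otherwise $S_t=S_{t-1}$.

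\emph{The two runs agree.} In the ideal run, let $\mathcal F_t$ be generated by all secret players, all samples $\xi$, and the columns $u_1,\dots,u_t,v_1,\dots,v_{S_t}$, for $t\le T$. By induction, $x^t$ and $S_t$ are $\mathcal F_{t-1}$-measurable, and the $t$th answer is $\mathcal F_t$-measurable. The columns to be exposed next are thus determined by the information already exposed. By rotational invariance, given $\mathcal F_{t-1}$, each unexposed column $u$ is uniform on the unit sphere of a subspace of dimension at least $n-2M$. Chebyshev's inequality gives
\[
\mathbb P\big(|\ip u{\chi(x_j^t)}|>\omega\ \big|\ \mathcal F_{t-1}\big)\le\frac{M^4}{\omega^2(n-2M)}\le\frac1{2M^4}.
\]
There are at most $2M^3$ choices of a round $t\le T+1$, a player, and a column. Except with probability $2/M$, none of these events occurs and no round $t\le T$ has $\xi_2<M^{-2}$. In that case the truncation does not change $k^*$, $s^*$, or $\bar w$, and the two runs coincide by induction. The output then has $k^*\le T\le M-2$ and $s^*\le S_T$. Since $\omega\le\beta$, it remains to bound the probability that $S_T=K$ in the ideal run.

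\emph{Discoveries are slow.} Stage $s$ consists of the rounds after the $(s-1)$th discovery, up to and including the $s$th. Condition on $U$, on $i_1,\dots,i_{s-1}$, and on the ideal run before stage $s$. None of these involves $i_s$, which is therefore still uniform.

Consider the continuation in which the $s$th discovery, and the corresponding term of \eqref{oracle}, are always suppressed. It is independent of $i_s$, and it agrees with the ideal run until the $s$th discovery. By Lemma \ref{mask}(ii), the event $\xi_1<p\bar\rho_{i_s}$ has probability at most $2pm^2/N_0$ in each round of this continuation. Consequently, stage $s$ lasts more than $N_0/(4pm^2)$ rounds with conditional probability at least $1/2$.

Call such a stage long, and count stages that never begin as long. The number of long stages stochastically dominates a binomial variable with parameters $K$ and $1/2$. It is therefore at least $K/4$ except with probability $4/K$, and in that case $S_T<K$. Finally, $2/M+4/K\le1/10$.
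\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
Choose
\[
K\triangleq\Big\lfloor\frac\Delta{16000\,\delta\epsilon}\Big\rfloor,\qquad
p\triangleq\Big(\frac{14000\,\epsilon}\sigma\Big)^2,\qquad
m\triangleq\Big\lceil\log_2\frac{\kappa K}p\Big\rceil,\qquad
N_0\triangleq\max\Big\{1,\Big\lfloor\frac\kappa{(C_1m)^2}\Big\rfloor\Big\}.
\]
For small $c$, the assumption on $\epsilon$ ensures that $K$ is large and $Kp\le1$. Since $N_0\le\kappa$, condition \eqref{par} holds, and $m$ is large. Also $m=\mathcal O(\log(\kappa T_1))$ and $n=\exp(\mathcal O(m^2))$.

The potential $P$ has order at most $d$, because either $N_0=1$ or $C_1m\sqrt{N_0}\le\sqrt\kappa\le d$. Add $N-N_0$ players on whom $P$ does not depend and whose oracle returns zero. Rescale the common cost and the oracle to
\[
2000\,\delta\epsilon\,P\big(x/(2\delta)\big)\qquad\text{and}\qquad1000\,\epsilon\,G_j\big(x/(2\delta),\xi\big).
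\]
By \eqref{P} and \eqref{moment}, Assumption A holds. A ball of radius $\delta$ corresponds to a normalized ball of radius $1/2$, so the conclusion of Lemma \ref{noeq} becomes $\res_i\ge1000\epsilon/630>\epsilon$.

By Lemma \ref{slow}, a scheme using at most
\[
\frac{N_0K}{16pm^2}=\Omega\Big(\frac{\kappa T_1}{m^4}\Big)
\]
rounds succeeds with probability at most $1/10$, on average over $U$ and the secret players. The same bound then holds for some fixed choice of them.
\end{proof}

\begin{remark}\em
Two points deserve mention. First, the factor $\kappa$ does not come from conflicting interests or limited communication, since the costs are identical and the scheme sees every observation. Second, the hard games are $C^1$, but their gradients vary on scales far below $\delta$. Differentiability without a bound on the smoothness constant therefore does not restore the guarantee of Corollary \ref{smooth}.
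\end{remark}

\section{Conclusions}\label{concl}

For stochastic nonconvex nonsmooth potential games and small $\epsilon$, the dimension-free cost of an approximate CNE is $\min\{N,d^2\}$ times the cost for a single player, up to logarithmic factors. Synchronous schemes thus gain a factor of about $N/d^2$ over taking turns, and this gain disappears at order $\sqrt N$. Our lower bound uses a general unbiased oracle and strategy spaces of quasi-polynomial dimension. We do not determine the round complexity for exact gradients, for oracles that are gradients of sampled costs, or for low-dimensional strategies such as scalar production levels.

\begin{thebibliography}{99}\small
\bibitem{Arj} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199:165--214, 2023.
\bibitem{BCWZ} H.~Buhrman, R.~Cleve, R.~de Wolf, and C.~Zalka. Bounds for small-error and zero-error quantum algorithms. In \emph{FOCS}, 1999.
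\bibitem{BK} G.~Buzaglo and G.~Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{CEY1} M.~Cortez, M.~Eichhorn, and C.~L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552, 2022.
\bibitem{CEY2} M.~Cortez-Rodriguez, M.~Eichhorn, and C.~L. Yu. Exploiting neighborhood interference with low order interactions under unit randomized design. arXiv:2208.05553, 2022.
\bibitem{CP} Y.~Cui and J.-S. Pang. \emph{Modern Nonconvex Nondifferentiable Optimization}. SIAM, 2021.
\bibitem{CMO} A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.
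\bibitem{Gol} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Mathematical Programming}, 13:14--22, 1977.
\bibitem{KT} M.~Koren and A.~Taitler. Goldstein equilibrium for two-player Lipschitz games: Theory and certification. arXiv:2612.42792.
\bibitem{Kor} G.~Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
\bibitem{KS} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. \emph{Journal of Machine Learning Research}, 23(314):1--44, 2022.
\bibitem{LS} J.~Lei and U.~V. Shanbhag. Asynchronous schemes for stochastic and misspecified potential games and nonconvex optimization. \emph{Operations Research}, 68(6):1742--1766, 2020.
\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14(1):124--143, 1996.
\bibitem{NS} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4:301--313, 1994.
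\bibitem{Riesz} M.~Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome. \emph{Jahresbericht der Deutschen Mathematiker-Vereinigung}, 23:354--368, 1914.
\bibitem{Xiao} Z.~Xiao. Smoothing-enabled randomized stochastic gradient schemes for solving nonconvex nonsmooth potential games under uncertainty. arXiv:2602.19325, 2026.
\bibitem{XS} Z.~Xiao and U.~V. Shanbhag. Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games. arXiv:2603.00934, 2026.
\bibitem{Zhang} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{ICML}, 2020.
\end{thebibliography}

\end{document}
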